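\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{enumitem}
\setlist[enumerate]{label=(\roman*),itemsep=1pt}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\sech}{sech}
\title{When the fake news threshold of a labeling contest is exact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent \citet{RRS} study two firms whose information releases determine the precision of a quality label. They show that, for some parameters, the first-order conditions make the lower-quality firm's release zero. We prove a threshold result for all equilibria, pure or mixed. We keep their quadratic costs, uniform tastes and concave rankings, and their consumers who infer nothing about qualities from observed precision. When precision is the positive part of the total release, no equilibrium involves obfuscation below an explicit level of consumer heterogeneity. We give a necessary and sufficient condition for every equilibrium above this level to involve obfuscation with positive probability. It holds for close qualities if the ranking's log-odds are convex in precision. High heterogeneity forces obfuscation for every ranking and every pair of distinct qualities if and only if the Gini coefficient of quality exceeds a constant close to $0.345$. When precision is the absolute value of the total release, as in the original model, obfuscation never occurs in a pure equilibrium. Under our condition, equilibria with nonnegative releases then exist exactly up to the same threshold.

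\medskip\noindent JEL: \textit{C72, D83, L13, L15.}

\medskip\noindent Keywords: \textit{Labeling, Contests, Obfuscation, Mixed strategies.}
\end{abstract}

\section{Introduction}

A seller of an inferior product has two reasons to care about the accuracy of a quality label. An accurate label separates the products in the eyes of consumers and so relaxes price competition. It also makes it less likely that the inferior product is ranked first by mistake. If sellers can influence accuracy, the balance of these motives decides whether the weaker seller informs or misleads.

\citet{RRS}, henceforth RRS, model this choice on a credence goods market and call the two motives the differentiation and the categorization effect. Their central prediction is a threshold in consumer heterogeneity $s$: below it both firms add precision, and above it the lower-quality firm releases ``fake news.'' The formal result is their Proposition~3. Its proof finds qualities and a value of $s$ at which the first-order conditions give the lower-quality firm a release of zero. This leaves open which qualities have a threshold, whether behavior switches only once, and whether all equilibria switch together.

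One feature of the model has to be settled before these questions can be answered. RRS define precision as $|\rho_1+\rho_2|$, where $\rho_i$ is firm $i$'s release. If the releases have opposite signs, the firm with the larger one can obtain the same precision more cheaply by reversing the sign of the sum. Fake news therefore cannot occur in a pure equilibrium. We study both this \emph{absolute} rule and the \emph{truncated} rule $\max\{\rho_1+\rho_2,0\}$, under which disinformation can destroy precision but cannot create it. The two rules give the same first-order conditions at a positive sum. Throughout, we keep the quadratic costs, uniform tastes, concave rankings and passive consumer beliefs of RRS.

Our first three results concern the truncated rule. \emph{First}, each quality pair has an explicit threshold $\tilde s\in(0,\infty]$ up to which no equilibrium, pure or mixed, has fake news. We give a necessary and sufficient condition for the threshold to be \emph{exact}, meaning that every equilibrium above it has fake news with positive probability (Proposition~\ref{p:main}). \emph{Second}, the threshold is exact for all sufficiently close qualities under a regularity condition that RRS also use (Proposition~\ref{p:close}). \emph{Third}, high heterogeneity forces fake news for every pair and every ranking if and only if the Gini coefficient of the quality distribution exceeds $\gamma^\dagger\approx0.345$ (Propositions~\ref{p:high} and~\ref{p:gini}). The dispersion assumption of RRS implies a Gini coefficient of at most $1/3$, so their prediction cannot hold for all the markets they consider. \emph{Fourth}, under the absolute rule an exact threshold is the largest $s$ at which an equilibrium with nonnegative releases exists (Proposition~\ref{p:abs}).

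The leading example of RRS, a Tullock ranking of uniformly distributed qualities, shows the range of behavior under the truncated rule. The threshold is exact for all quality ratios up to $3$, which is two thirds of all pairs. High heterogeneity forces fake news for all ratios up to $36$. For sufficiently large ratios there is no fake news at any level of heterogeneity. A very weak firm is identified even by a rough label, so it gains more from differentiation than it loses from categorization.

\subsection*{Related literature}

The closest work is RRS. The model, the device of adding the firms' first-order conditions, and the comparison of the weaker firm's peak revenue with its revenue under a perfect label are theirs. They consider pure strategies only. We do not use their existence results (their Propositions~8 and~9), which do not account for the sign reversal described above. The main new step here is that the stronger firm's marginal revenue divided by precision is decreasing. This restricts its best responses to \emph{random} releases without requiring concave payoffs.

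The rankings go back to \citet{Tullock} and \citet{LR}, and the price game is the uncovered vertical duopoly of \citet{CS}. \citet{BK} show that an exogenous ranking can raise firms' market power. Mixed equilibria of contests in effort are studied by \citet{BKV}, \citet{Ewerhart} and \citet{MS}. Equilibria in which one player mixes between two actions and the other does not mix, as in our Proposition~\ref{p:truth}, are familiar from price games such as that of \citet{Krishna}.

Section~\ref{s:model} sets out the model and Section~\ref{s:results} the results. Appendix~\ref{a:ex} treats two examples, Appendix~\ref{a:exist} gives a test for pure equilibrium, and Appendix~\ref{a:proofs} contains the proofs.

\section{Model of a labeled credence market}\label{s:model}

\subsection{Supply side}

Two qualities are drawn independently from a distribution $F$ on $[0,\bar\theta]$ with mean $m$ and a continuous, strictly positive density. Both firms observe them. Ignoring a null event, a \emph{pair} is a vector $\bm\theta$ with $\theta_1>\theta_2>0$. Firm $i$ releases $\rho_i\in\mathbb R$ at cost $\delta\rho_i^2/2$, where $\delta>0$. Precision is
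\[
r=\max\{\rho_1+\rho_2,0\}\quad\text{(truncated rule)}\qquad\text{or}\qquad r=|\rho_1+\rho_2|\quad\text{(absolute rule)}.
\]
\emph{The truncated rule applies unless we say otherwise.} Firm~1 is ranked first with probability $q(\bm\theta,r)$. Put
\[
w(\bm\theta,r)=2q(\bm\theta,r)-1,\qquad
z(r)=\frac{\E[(\theta_1-\theta_2)w(\bm\theta,r)]}{2m},\qquad
\gamma=\frac{\E[\theta_1-\theta_2]}{2m}.
\]
Thus $\gamma\in(0,1)$ is the Gini coefficient of $F$. We always assume:
\begin{itemize}
\item[(Q)] For each pair, $w(\bm\theta,\cdot)$ is $C^2$, strictly increasing and concave on $[0,\infty)$, equals $0$ at $r=0$, and tends to $1$ as $r\to\infty$. The function $z$ is $C^2$ and can be differentiated under the expectation.
\end{itemize}
These are properties that RRS use in their (Q3), (Q6) and Lemma~1. They hold for the Tullock ranking $q=\theta_1^r/(\theta_1^r+\theta_2^r)$, for which $w=\tanh(rx/2)$ with $x=\log(\theta_1/\theta_2)$ and $\E[x^2]<\infty$. Where stated, we also use:
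\begin{itemize}
\item[(R)] The log-odds $\log(q/(1-q))$ are convex in $r$.
\end{itemize}
This is a restatement of condition (R1) of RRS. The Tullock log-odds are linear in $r$. We do not impose the dispersion assumption (A1) of RRS. By their Lemma~2 it implies $(1+\gamma)/(1-\gamma)\le2$, that is, $\gamma\le1/3$.

\subsection{Demand side}

Consumers have unit demand and tastes $\mu$ that are uniform on $[0,s]$. Buying expected quality $\Lambda$ at price $p$ yields $\mu\Lambda-p$, and not buying yields zero. Under the prior, the first- and second-ranked products have expected qualities $\Lambda^1=m(1+z(r))$ and $\Lambda^2=m(1-z(r))$.

\subsection{Labeling contest}

The prizes are the equilibrium revenues of the price game (RRS, equation~(23)):
\[
P^1=\frac{4s(\Lambda^1)^2(\Lambda^1-\Lambda^2)}{(4\Lambda^1-\Lambda^2)^2},\qquad
P^2=\frac{s\Lambda^1\Lambda^2(\Lambda^1-\Lambda^2)}{(4\Lambda^1-\Lambda^2)^2}.
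\]
Their sum is $2sm\Sigma(z)$ and their difference is $2sm\Delta(z)$, where
\[
\Sigma(z)=\frac{z(1+z)(5+3z)}{(3+5z)^2},\qquad \Delta(z)=\frac{z(1+z)}{3+5z}.
\]
Let $S(r)=\Sigma(z(r))$, $D(r)=\Delta(z(r))$ and $t=sm/\delta$. Fix a pair and omit it from the notation. Firm $i$'s expected profit, divided by $\delta$, is
\begin{equation}\label{e:pay}
t\,b_i(r)-\rho_i^2/2,\qquad b_1=S+wD,\qquad b_2=S-wD.
\end{equation}

\subsection{Timing and beliefs}\label{s:beliefs}

The firms release information simultaneously. Consumers then see $r$ and the ranking, and prices are set. As in the computations of RRS, consumers evaluate the ranking at the observed $r$ but draw no inference about $\bm\theta$ from $r$ or from prices. An \emph{equilibrium} is a pure or mixed Nash equilibrium of \eqref{e:pay}. It is \emph{truthful} if $\Pr(\rho_2<0)=0$, and otherwise it \emph{has fake news}.

These beliefs obey Bayes' rule on the equilibrium path if the distribution of $r$ is the same for all pairs. This is so when all pairs play pure equilibria. It is also so when $w$ does not depend on the pair and all pairs play the same equilibrium. In other cases passive beliefs are a behavioral assumption.

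\section{Results}\label{s:results}

\subsection{Preliminaries}

Let $\gamma^\dagger\approx0.3449$ be the positive root of $3-5z-9z^2-5z^3$, and let $\Psi(z)=\Sigma(z)-z\Delta(z)/\gamma$.

\begin{lemma}\label{l:prizes}
On $[0,1]$ we have $\Sigma\ge\Delta\ge0$, $\Sigma'>0$, $\Delta'>0$ and $\Sigma''<\Delta''<0$. The ratio $\Delta'/\Sigma'$ increases strictly from $3/5$ and equals $1$ at $\gamma^\dagger$. The function $\Psi$ is strictly concave, with maximizer $z^\circ\in(0,\gamma)$.
\end{lemma}

\begin{lemma}\label{l:star}
The functions $S$ and $D$ are bounded and concave, with positive derivatives. The ratio $b_1'(r)/r$ is positive and strictly decreasing. As $r\to\infty$, $rS'(r)\to0$ and $rb_i'(r)\to0$ for $i=1,2$.
\end{lemma}

The function $\tau(r)=r/(2S'(r))$ is therefore an increasing bijection of $(0,\infty)$. As in Proposition~2 of RRS, the first-order conditions have a single solution with a positive sum. We call it the \emph{candidate}:
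\begin{equation}\label{e:cand}
r^*=\tau^{-1}(t),\qquad \rho_i^*=t\,b_i'(r^*).
\end{equation}
If firm $i$ moves the sum from $r^*$ to $y\ge0$, it gains
\begin{equation}\label{e:gain}
t\bigl[b_i(y)-b_i(r^*)-b_i'(r^*)(y-r^*)\bigr]-(y-r^*)^2/2 .
\end{equation}
So firm~2 has no profitable deviation of this kind exactly when $r=r^*$ satisfies
\begin{equation}\label{e:IC}\tag{IC}
b_2(y)-b_2(r)-b_2'(r)(y-r)\le\frac{S'(r)}{r}(y-r)^2\qquad\text{for all }y\ge0.
\end{equation}
Let $\mathcal T$ be the set of $r>0$ that satisfy \eqref{e:IC} and $b_2'(r)\ge0$. This set does not depend on $s$ or $\delta$.

\begin{proposition}\label{p:truth}
For every pair and every $s$, an equilibrium exists under either rule. Under the truncated rule:
\begin{enumerate}
\item Firm 1 plays a pure strategy in every truthful equilibrium.
\item A truthful equilibrium exists if and only if there are numbers $0<a\le y_0\le r^*\le y_1$ such that $y_0$ and $y_1$ both maximize $t\,b_2(y)-(y-a)^2/2$ over $y\ge0$.
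\item Every pure equilibrium equals the candidate. The candidate is a truthful equilibrium if and only if $r^*\in\mathcal T$.
\end{enumerate}
\end{proposition}

\subsection{The fake news threshold}

Since $b_2'(0)=S'(0)>0$, we can define
\[
\tilde r=\inf\{r>0:b_2'(r)<0\}\in(0,\infty],\qquad \tilde s=\frac{\delta\,\tilde r}{2mS'(\tilde r)},
\]
with $\tilde s=\infty$ if $\tilde r=\infty$. The threshold is \emph{exact} if it is finite and, for every $s>\tilde s$, every equilibrium has fake news. The next two propositions are our main result.

\begin{proposition}\label{p:main}
Under the truncated rule, the following hold for every pair.
\begin{enumerate}
\item If $s\le\tilde s$, every equilibrium is truthful.
\item The threshold is exact if and only if $\tilde r<\infty$ and $\mathcal T\subseteq(0,\tilde r]$.
\item If the threshold is exact, the candidate is the unique equilibrium for all $s$ in a neighborhood of $\tilde s$. In this neighborhood $\rho_2^*=0$ at $s=\tilde s$ and $\rho_2^*<0$ for $s>\tilde s$.
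\item If the threshold is exact and $b_2$ is concave on $[0,\tilde r]$, the candidate is the unique equilibrium for all $s\le\tilde s$.
\end{enumerate}
\end{proposition}

The idea behind (i) is that firm~2 obfuscates only if firm~1 sometimes releases a lot. Below the threshold, Lemma~\ref{l:star} implies that a firm~1 which is willing to release that much is unwilling to release less. Precision then always exceeds $\tilde r$, which the sum of the first-order conditions does not allow. Part (ii) reduces a question about all mixed equilibria to a check of the pure candidate. The next result carries out this check.

\begin{proposition}\label{p:close}
Choose $R>0$ such that
\begin{equation}\label{e:R}
S(\infty)-S(R)+\sup_{y\ge R}yS'(y)<D(R)/10 .
\end{equation}
Under the truncated rule, every pair that satisfies \textup{(R)} and $q(\bm\theta,R)\le3/4$ has an exact threshold. For such a pair and every $s<\tilde s$, the equilibrium is unique and pure, with $\rho_1^*>\rho_2^*>0$.
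\end{proposition}

By Lemma~\ref{l:star}, every large $R$ satisfies \eqref{e:R}, and $R$ does not depend on the pair, on $s$ or on $\delta$. Suppose that $q$ is continuous in qualities and equals $1/2$ at equal qualities, as RRS assume. Then $q(\bm\theta,R)\le3/4$ holds for each $\theta_1$ and all $\theta_2$ close enough to it.

\subsection{High heterogeneity}

Call a pair \emph{contested} if $\sup_r b_2(r)>b_2(\infty)$, so that firm~2 prefers some imperfect label to a perfect one.

\begin{proposition}\label{p:high}
Consider the truncated rule.
\begin{enumerate}
\item If the pair is contested, then for all sufficiently large $s$ every equilibrium has fake news and no equilibrium is pure.
\item If $b_2(r)<b_2(\infty)$ for all $r$, truthful pure equilibria exist for arbitrarily large $s$.
\end{enumerate}
\end{proposition}

Revenues grow in proportion to $s$, while the cost of undoing the candidate precision grows more slowly. A firm that prefers an imperfect label is thus eventually willing to pay for it. Whether it has this preference depends on the dispersion of qualities.

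\begin{proposition}\label{p:gini}\leavevmode
\begin{enumerate}
\item For every $F$ and every ranking, the contested pairs have positive probability.
\item If $\gamma>\gamma^\dagger$, every pair is contested under every ranking.
\item If $\gamma\le\gamma^\dagger$, the Tullock ranking has $\tilde s=\infty$ whenever $\theta_1/\theta_2$ is sufficiently large.
\end{enumerate}
\end{proposition}

When $\gamma>\gamma^\dagger$, a nearly perfect label depresses the second-ranked product's expected quality so much that even the loser's prize falls with precision. When $\gamma\le\gamma^\dagger$, that prize keeps rising. The pairs in (iii) then have no fake news in any equilibrium at any $s$.

\subsection{The absolute rule}

\begin{proposition}\label{p:abs}
Consider the absolute rule.
\begin{enumerate}
\item No pure equilibrium has $\rho_1\rho_2<0$.
\item The equilibria with $\rho_1,\rho_2\ge0$ almost surely are exactly the truthful equilibria of the truncated game. If the threshold is exact, they exist if and only if $s\le\tilde s$, and there is no pure equilibrium for $s>\tilde s$.
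\item If the pair is contested and $s$ is sufficiently large, every equilibrium has $\Pr(\rho_1\rho_2<0)>0$.
\end{enumerate}
\end{proposition}

For instance, the ratio-based example of RRS reports releases of about $(1.083,-0.042)$. Under the absolute rule firm~1 obtains the same precision by releasing $-0.999$. By (iii), opposed releases do arise in their model, but only through randomization.

\begin{remark}[The original threshold result]
For a contested pair, $b_2$ has a global maximizer $\hat r>0$. Then $b_2'(\hat r)=0$ and $\hat r\in\mathcal T$, so $(\hat r,0)$ is an equilibrium at $t=\tau(\hat r)$ under both rules. With Proposition~\ref{p:gini}(i), this recovers Proposition~3 of RRS without their assumption (A1) and with all deviations checked.
\end{remark}

\section{Concluding remarks}

Under the truncated rule and (R), the threshold proposed by RRS separates all equilibria of markets with close qualities. For distant qualities it need not be finite. Under the absolute rule, an exact threshold marks the end of pure equilibrium.

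Three limits should be noted. Away from the threshold, our general results show that fake news has positive probability but do not compute that probability. Proposition~\ref{p:high} omits the borderline case in which the maximum of $b_2$ is attained and equals $b_2(\infty)$. Finally, when firms mix and the ranking depends on the size of the quality gap, Bayesian consumers could learn from observed precision. We have not solved that signaling game.

\appendix

\section{Appendix: Examples}\label{a:ex}

Both examples use the truncated rule.

\subsection{Ratio-based ranking}

\begin{proposition}\label{p:tullock}
Let qualities be uniform on $[0,1]$ and let the ranking be Tullock's.
\begin{enumerate}
\item The conclusions of Proposition~\ref{p:close} hold whenever $\theta_1/\theta_2\le3$.
\item Every pair with $\theta_1/\theta_2\le36$ is contested.
\item At $s=\delta/S'(1)\approx27.4\,\delta$, the candidate is an equilibrium for every pair, with $r^*=1$. Firm 2's release is negative if $3\le\theta_1/\theta_2\le50$. It is positive if the ratio is sufficiently large or sufficiently close to $1$.
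\end{enumerate}
\end{proposition}

In (iii) precision is the same for all pairs, so fake news occurs with beliefs that obey Bayes' rule. Obfuscation is also not monotone in the quality gap.

\subsection{Piecewise-constant ranking}

\begin{proposition}\label{p:const}
Suppose that $w$ does not depend on the pair. Then the threshold is exact, and $\tilde r$ solves $\gamma w(\tilde r)=z^\circ$, where $z^\circ$ is the root in $(0,\gamma)$ of
\[
\gamma(15+23z+27z^2+15z^3)=2z(3+5z)(3+7z+5z^2).
\]
In every equilibrium, $\E[\rho_2]$ has the sign of $\tilde s-s$.
\end{proposition}

For uniform qualities on $[0,1]$, $\delta=1$ and $w=5r/(5r+1)$, this gives $\tilde s\approx2.667$. RRS obtain the same number numerically from the first-order conditions.

\section{Appendix: Equilibrium existence}\label{a:exist}

Proposition~\ref{p:truth} decides whether a candidate with $\rho_2^*\ge0$ is an equilibrium. The next test also covers $\rho_2^*<0$. Its hypothesis is implied by assumption (A1) of RRS.

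\begin{proposition}\label{p:pure}
Let $\gamma\le\gamma^\dagger$. Under the truncated rule, a pure equilibrium exists if and only if $r=r^*$ satisfies \eqref{e:IC} and
\begin{equation}\label{e:part}
r\,b_1'(r)^2\le4S'(r)\,b_1(r).
\end{equation}
\end{proposition}

Inequality \eqref{e:part} says that firm~1's profit at the candidate is nonnegative.

\section{Appendix: Proofs}\label{a:proofs}

\begin{proof}[Proof of Lemma~\ref{l:prizes}]
We have $\Sigma\ge\Delta\ge0$ because $5+3z\ge3+5z$ on $[0,1]$. With $v=3+5z$,
\begin{equation}\label{e:der}
\Sigma'=\frac1{25}\Bigl(3+\frac{34}{v^2}+\frac{192}{v^3}\Bigr),\qquad
\Delta'=\frac15\Bigl(1+\frac6{v^2}\Bigr),\qquad \Delta''=-\frac{12}{v^3}.
\end{equation}
Hence
\[
\Sigma'-\Delta'=\frac1{25}\Bigl(-2+\frac4{v^2}+\frac{192}{v^3}\Bigr)=\frac{2(3-5z-9z^2-5z^3)}{v^3},\qquad
\frac{\Sigma'}{\Delta'}=\frac35+\frac{16(1+12/v)}{5(v^2+6)}.
\]
Both expressions have negative derivatives, and the second equals $5/3$ at $v=3$. This proves the claims on $\Sigma$ and $\Delta$.

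Since $z<v/5$, we have $(z\Delta)''=2\Delta'-12z/v^3>2/5$, so $\Psi''<0$. Also $\Psi'(0)>0$. Concavity gives $\Delta(\gamma)/\gamma\ge\Delta'(\gamma)$, so $\Psi'(\gamma)\le\Sigma'(\gamma)-2\Delta'(\gamma)<0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:star}]
A strictly increasing concave function on $[0,\infty)$ has a positive derivative. So $w'>0$, and $z$ is concave with $z'>0$, $z(0)=0$ and $z(\infty)=\gamma$. The claims on $S$ and $D$ follow from Lemma~\ref{l:prizes}. Next,
\[
\frac{b_1'(r)}r=\frac{S'(r)}r+\frac{w(r)}r\,D'(r)+w'(r)\,\frac{D(r)}r .
\]
The first term is strictly decreasing. All factors in the other terms are positive and nonincreasing, because $w$ and $D$ are concave and vanish at $0$. Finally, each $f\in\{S,D,w\}$ satisfies $0\le rf'(r)\le2(f(r)-f(r/2))\to0$, which gives the limits.
\end{proof}

For the truncated game, put $\beta_i(y)=t\,b_i'(y)$ for $y>0$ and $\beta_i(y)=0$ for $y\le0$. Lemma~\ref{l:star} gives
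\begin{equation}\label{e:star}
\beta_1(y)\ge y\,\frac{\beta_1(Y)}Y\qquad\text{whenever }Y>0\text{ and }y\le Y,
\end{equation}
including for negative $y$.

\begin{lemma}\label{l:br}
Let $\rho_j$ have a compactly supported distribution.
\begin{enumerate}
\item Each best response $a$ of firm $i\ne j$ satisfies $\Pr(a+\rho_j=0)=0$ and $a=\E\beta_i(a+\rho_j)$.
\item If $\rho_2\ge0$ almost surely, firm 1 has a unique best response. It is the only positive solution of $a=\E\beta_1(a+\rho_2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By dominated convergence, the left derivative of the expected payoff at $a$ is $\E\beta_i(a+\rho_j)-a$. The right derivative exceeds it by $tS'(0)\Pr(a+\rho_j=0)$. At a maximum the left derivative is nonnegative and the right one is nonpositive. So both vanish, which proves (i).

In (ii), a best response exists because the payoff is continuous and $b_1$ is bounded. By (i) it is nonnegative. It is not zero, since (i) would then give both $\rho_2>0$ almost surely and $\E\beta_1(\rho_2)=0$. For $a>0$,
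\[
\frac{\E\beta_1(a+\rho_2)}a=\E\Bigl[\frac{\beta_1(a+\rho_2)}{a+\rho_2}\Bigl(1+\frac{\rho_2}a\Bigr)\Bigr]
\]
is strictly decreasing by Lemma~\ref{l:star}, so it equals $1$ at most once.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:truth}]
We have $0\le b_2\le b_1\le b_1(\infty)$. Under either rule, a release with $\rho_i^2>2t\,b_1(\infty)$ is therefore strictly dominated by $0$, and we may restrict actions to a compact interval. A finite-player game with compact metric action spaces and continuous payoffs has a mixed equilibrium \citep{Glicksberg}. By continuity, every point in the support of an equilibrium strategy is a best response.

(i) This follows from Lemma~\ref{l:br}(ii).

(ii) In a truthful equilibrium let firm~1 play $a>0$, so that $r=a+\rho_2\ge a$. Averaging and adding the conditions in Lemma~\ref{l:br}(i) gives
\begin{equation}\label{e:sum}
\E[r-2tS'(r)]=0 .
\end{equation}
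The same identity holds in any equilibrium in which $\rho_1+\rho_2>0$ almost surely. The function $y-2tS'(y)$ is strictly increasing and vanishes at $r^*$. So the smallest and largest points $y_0$ and $y_1$ of the support of $r$ have the stated properties.

Conversely, given $a$, $y_0$ and $y_1$, choose a distribution of $r$ on $\{y_0,y_1\}$ that satisfies \eqref{e:sum}. Let $\rho_2=r-a\ge0$. This is a best response to $a$, because a negative sum is worse for firm~2 than a sum of zero. Hence $r-a=\beta_2(r)$, and
\[
\E\beta_1(r)=\E[2tS'(r)-\beta_2(r)]=a .
\]
By Lemma~\ref{l:br}(ii), $a$ is firm~1's best response.

(iii) In a pure equilibrium the sum is not zero, by Lemma~\ref{l:br}(i). It is not negative, since that lemma would then make both releases zero. So the first-order conditions give \eqref{e:cand}. Now suppose $\rho_2^*\ge0$. Then $\rho_1^*>0$ is optimal by Lemma~\ref{l:br}(ii). Firm~2 again prefers a zero sum to a negative one, so $\rho_2^*$ is optimal if and only if \eqref{e:IC} holds at $r^*$.
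\end{proof}

\begin{lemma}\label{l:max}
Every global maximizer of $b_2$ lies in $\mathcal T$. If there is no global maximizer, $\mathcal T$ is unbounded.
\end{lemma}

\begin{proof}
Let $0\le\varepsilon<b_2'(0)$, and let $r_\varepsilon$ maximize $b_2(y)-\varepsilon y$ on $[0,\infty)$. Then $r_\varepsilon>0$ and $b_2'(r_\varepsilon)=\varepsilon$, and the left side of \eqref{e:IC} at $r_\varepsilon$ is nonpositive. So $r_\varepsilon\in\mathcal T$. The case $\varepsilon=0$ is the first claim. For $\varepsilon>0$ a maximizer always exists, and $b_2(r_\varepsilon)\to\sup b_2$ as $\varepsilon\to0$. If the supremum is not attained, this forces $r_\varepsilon\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:main}]
If $\tilde r=\infty$, then $\beta_2\ge0$, so every equilibrium is truthful by Lemma~\ref{l:br}(i) and nothing else is to be shown. Let $\tilde r<\infty$ and $\tilde t=\tau(\tilde r)$. Since $b_2'(\tilde r)=0$, we have $b_1'(\tilde r)=2S'(\tilde r)$, and so
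\begin{equation}\label{e:k}
\beta_1(\tilde r)/\tilde r=t/\tilde t .
\end{equation}

(i) Let $t\le\tilde t$. Suppose that the smallest point $-c$ of firm~2's support is negative, and let $A$ be the largest point of firm~1's support. We have $-c=\E\beta_2(\rho_1-c)$, and $\beta_2\ge0$ on $(-\infty,\tilde r]$. Hence $A-c>\tilde r$. The random variable $Y=A+\rho_2$ therefore exceeds $\tilde r$, and $\beta_1(Y)/Y<1$ by Lemma~\ref{l:star} and \eqref{e:k}. Also $\E\beta_1(Y)=A$. For every $a<A$, inequality \eqref{e:star} now gives
\[
\E\beta_1(a+\rho_2)\ge\E\Bigl[\bigl(Y-(A-a)\bigr)\frac{\beta_1(Y)}Y\Bigr]
=A-(A-a)\,\E\Bigl[\frac{\beta_1(Y)}Y\Bigr]>a .
\]
So no $a<A$ is a best response, and firm~1 plays $A$ with certainty. Then $r=Y>\tilde r\ge r^*$ almost surely, which contradicts \eqref{e:sum}.

(ii) If $\mathcal T$ contains some $r>\tilde r$, there is a truthful equilibrium at $t=\tau(r)>\tilde t$, and the threshold is not exact.

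Conversely, let $\mathcal T\subseteq(0,\tilde r]$. By Lemma~\ref{l:max}, $b_2$ has a global maximizer in $(0,\tilde r]$. As $b_2$ is nondecreasing on that interval, $\tilde r$ is a global maximizer. Consequently,
\begin{equation}\label{e:cap}
\text{against }\rho_1=a\le\tilde r,\text{ firm 2 strictly prefers the sum }\tilde r\text{ to every larger sum.}
\end{equation}
Suppose that a truthful equilibrium exists at $t>\tilde t$, and take $a,y_0,y_1$ from Proposition~\ref{p:truth}(ii). Since $y_1\ge r^*>\tilde r$, \eqref{e:cap} implies $a>\tilde r$. Thus $y_0>\tilde r$. Optimality of $y_0$ gives $t\,b_2'(y_0)=y_0-a\ge0$ and, for all $y\ge0$,
\[
b_2(y)-b_2(y_0)-b_2'(y_0)(y-y_0)\le\frac{(y-y_0)^2}{2t}\le\frac{(y-y_0)^2}{2\tau(y_0)} .
\]
The last step uses $y_0\le r^*$. This is \eqref{e:IC} at $y_0$, so $y_0\in\mathcal T$, a contradiction.

(iii) Let $t=\tilde t$. By (i), any equilibrium is truthful, so firm~1 plays some $a\le r^*=\tilde r$. By \eqref{e:cap}, $r\le\tilde r$ almost surely, and then \eqref{e:sum} gives $r=\tilde r$ almost surely. So the unique equilibrium is the candidate $(\tilde r,0)$. At this profile both best responses are unique: firm~1's by Lemma~\ref{l:br}(ii), and firm~2's because it obtains its maximal revenue at no cost.

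Next we check curvature at $\tilde r$. We have $b_2''(\tilde r)\le0$, since $\tilde r$ is a maximizer. Concavity gives $b_1''\le2w'D'$, $rw'\le w$ and $rD'\le D$. At $\tilde r$ it follows that $2\tilde r\,w'D'\le wD'+w'D=S'$, so $\tilde t\,b_1''(\tilde r)\le1/2$. Hence $t\,b_i''(r)<1$ for $i=1,2$ and all $(t,r)$ near $(\tilde t,\tilde r)$.

Take $t_n\to\tilde t$ and any equilibria at $t_n$. Their supports lie in a common compact interval. Every weak limit point is an equilibrium at $\tilde t$, so the strategies converge weakly to the point masses at $\tilde r$ and $0$. Each firm's expected payoff then converges uniformly on that interval to a function with a unique maximizer. The supports therefore shrink to $\tilde r$ and $0$. For large $n$, the curvature bound makes each firm's expected payoff strictly concave on an interval containing its support, so the equilibrium is pure.

Thus all equilibria are pure for $t$ near $\tilde t$. By Proposition~\ref{p:truth}, the candidate is then the unique equilibrium. For $t>\tilde t$ it has fake news by exactness, so $\rho_2^*<0$.

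(iv) By (i), firm~1 plays some $a\le r^*\le\tilde r$, and $\rho_2\ge0$. By \eqref{e:cap} the sum lies in $[a,\tilde r]$. Firm~2's payoff is strictly concave there, so the equilibrium is pure and equals the candidate.
\end{proof}

\begin{lemma}\label{l:test}
Let a pair satisfy \textup{(R)}. Suppose that there are $0<R<\bar r$ with $wS'\le D'$ on $[0,\bar r]$ and
\begin{equation}\label{e:test}
b_2(R)-b_2(y)>\frac{S'(y)}y(y-R)^2\qquad\text{for all }y\ge\bar r .
\end{equation}
Then the conclusions of Proposition~\ref{p:close} hold for this pair.
\end{lemma}

\begin{proof}
Condition (R) is equivalent to $-w''\le2w(w')^2/(1-w^2)$. Consider a point of $[0,\bar r]$ at which $b_2'\ge0$. There $0\le w'D\le S'-wD'$, so $\Sigma'-w\Delta'\ge0$. By Lemma~\ref{l:prizes},
\[
S''-wD''=(\Sigma''-w\Delta'')(z')^2+(\Sigma'-w\Delta')z''<0 .
\]
At such a point, therefore,
\[
b_2''<-2w'D'-w''D\le-2w'D'+\frac{2ww'(S'-wD')}{1-w^2}=\frac{2w'(wS'-D')}{1-w^2}\le0 .
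\]
So $b_2'$ has at most one zero in $[0,\bar r]$, and on this interval it is negative after that zero. By \eqref{e:test}, $b_2(\bar r)<b_2(R)$, so the zero exists and equals $\tilde r<\bar r$. On $[0,\tilde r)$ we have $b_2'>0$ and $b_2''<0$.

No point of $(\tilde r,\bar r]$ lies in $\mathcal T$, since $b_2'<0$ there. At a point $y\ge\bar r$ with $b_2'(y)\ge0$, \eqref{e:test} shows that the deviation to $R$ violates \eqref{e:IC}. Hence $\mathcal T\subseteq(0,\tilde r]$, and Proposition~\ref{p:main}(ii) and (iv) apply. For $s<\tilde s$ we have $b_1'(r^*)>b_2'(r^*)>0$, which orders the releases.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:close}]
Define $\bar r$ by $w(\bar r)=3/5$. Then $\bar r>R$, because $w(R)\le1/2$. By Lemma~\ref{l:prizes}, $wS'\le D'$ on $[0,\bar r]$. For $y\ge\bar r$, \eqref{e:R} gives
\[
b_2(R)-b_2(y)\ge\bigl[S(R)-\tfrac12D(R)\bigr]-\bigl[S(\infty)-\tfrac35D(R)\bigr]>yS'(y).
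\]
This implies \eqref{e:test}, and Lemma~\ref{l:test} applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:high}]
(i) Fix $\hat r$ with $b_2(\hat r)>b_2(\infty)$. As $s\to\infty$ we have $r^*\to\infty$, so assume $r^*\ge\hat r$. If a truthful equilibrium exists, take $a\le r^*\le y_1$ from Proposition~\ref{p:truth}(ii). Comparing $y_1$ with $\hat r$ gives
\[
b_2(\hat r)-b_2(y_1)\le\frac{(\hat r-a)^2}{2t}\le\frac{(r^*)^2}{2t}=r^*S'(r^*).
\]
The left side tends to a positive limit and the right side to zero. So there is no truthful equilibrium for large $s$. A pure equilibrium requires \eqref{e:IC} at $r^*$ with $y=\hat r$, and hence
\[
b_2(\hat r)-b_2(r^*)\le r^*|b_2'(r^*)|+r^*S'(r^*).
\]
By Lemma~\ref{l:star}, this also fails for large $s$.

(ii) This follows from Lemma~\ref{l:max} and Proposition~\ref{p:truth}(iii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:gini}]
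(i) Averaging over pairs with weights $\theta_1-\theta_2$ gives
\[
\frac{\E[(\theta_1-\theta_2)\,b_2(\bm\theta,r)]}{\E[\theta_1-\theta_2]}=S(r)-\frac{z(r)}{\gamma}D(r)=\Psi(z(r)).
\]
Every pair has $b_2(\infty)=\Psi(\gamma)$. Choose $r$ with $z(r)=z^\circ$. Since $\Psi(z^\circ)>\Psi(\gamma)$, we have $b_2(\bm\theta,r)>b_2(\infty)$ with positive probability.

(ii) Write $b_2'=(\Sigma'-w\Delta')z'-w'D$. The bracket tends to $\Sigma'(\gamma)-\Delta'(\gamma)<0$. So $b_2$ is eventually strictly decreasing, and the pair is contested.

(iii) Put $\alpha(r)=r(S'(r)-D'(r))/D(r)$, which does not depend on the pair. Then
\[
r\,b_2'(r)/D(r)\ge\alpha(r)-r\,w'(r).
\]
By Lemma~\ref{l:prizes}, $\alpha$ is positive and continuous, and $\alpha(r)\to2/3$ as $r\to0$. Fix $r_0>0$ with $\alpha>1/2$ on $(0,r_0]$.

Below, $c$ and $C$ denote positive constants that depend only on $F$ and may change between occurrences. For $r\ge1$, the event $\{\theta_1\ge\bar\theta/2,\ 1/r\le x\le2/r\}$ has probability at least $c/r$. On it, both $\theta_1-\theta_2$ and $w'=(x/2)\sech^2(rx/2)$ are at least $c/r$. So $z'(r)\ge cr^{-3}$, and integration gives $\gamma-z(r)\ge cr^{-2}$. Since $\Sigma''-\Delta''\le-c$ and $\Sigma'(\gamma)\ge\Delta'(\gamma)$, we get $\Sigma'(z(r))-\Delta'(z(r))\ge cr^{-2}$. Thus $\alpha(r)\ge cr^{-4}$ for $r\ge1$. By continuity and positivity, such a bound holds for all $r\ge r_0$.

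On the other hand, $\cosh^2\xi\ge1+\xi^2\ge2\xi$ and the exponential decay of $\sech$ give
\begin{equation}\label{e:sech}
r\,w'(r)=\tfrac{rx}2\sech^2\tfrac{rx}2\le\min\{1/2,\ C(rx)^{-4}\}.
\end{equation}
For large $x$ it follows that $rw'<\alpha$ for all $r>0$. Then $b_2'>0$ everywhere and $\tilde s=\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:abs}]
(i) Let $\rho_1\rho_2<0$. If $|\rho_1|=|\rho_2|$, both payoffs are negative and releasing $0$ is better. If $|\rho_i|>|\rho_j|$, the release $-\rho_i-2\rho_j$ yields the same precision. Its absolute value is $\bigl||\rho_i|-2|\rho_j|\bigr|<|\rho_i|$, so it costs less.

(ii) Payoffs under the absolute rule are at least those under the truncated rule, with equality when the sum is nonnegative. So an equilibrium with nonnegative releases under the absolute rule is a truthful equilibrium of the truncated game.

Conversely, take a truthful equilibrium, with $\rho_1=a>0$. Under the absolute rule, firm~2 prefers the sum $|y|$ to a negative sum $y$. Firm~1 weakly prefers $|\rho_1|$ to a negative release $\rho_1$, because $\rho_2\ge0$ and $b_1$ is increasing. All remaining deviations pay the same under both rules, so the profile is an equilibrium. The last sentence of (ii) follows from Propositions~\ref{p:truth} and~\ref{p:main}(i), part (i), and the symmetry $(\rho_1,\rho_2)\mapsto(-\rho_1,-\rho_2)$.

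(iii) Fix $\hat r$ with $b_2(\hat r)>b_2(\infty)$, and suppose that $\rho_1\rho_2\ge0$ almost surely. By independence and symmetry there are three cases. We show that each is impossible for large $t$.

If both releases are almost surely nonnegative, part (ii) and Proposition~\ref{p:high}(i) apply.

If $\rho_2=0$ almost surely, firm~1 plays only $\pm a$, where $a=t\,b_1'(a)>0$. By Lemma~\ref{l:star}, $a\to\infty$ and $a^2/t=a\,b_1'(a)\to0$. By symmetry, let $+a$ have probability $p\ge1/2$. Firm~2's gain from releasing $\hat r-a$, divided by $t$, is
\[
p\,b_2(\hat r)+(1-p)\,b_2(2a-\hat r)-b_2(a)-\frac{(a-\hat r)^2}{2t}\ \ge\ \tfrac12\bigl(b_2(\hat r)-b_2(\infty)\bigr)+o(1),
\]
which is eventually positive.

If $\rho_1=0$ almost surely, every best response of firm~2 has $b_2(|\rho_2|)\ge b_2(\hat r)-\hat r^2/(2t)$. So $|\rho_2|\le K$ for a constant $K$ and all large $t$. By releasing $2K+1$, firm~1 gains at least $t\,(b_1(K+1)-b_1(K))-(2K+1)^2/2$, which is eventually positive.
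\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:tullock}]
Here $m=1/2$, $\gamma=1/3$ and $\E\theta_1=2/3$. The ratio $\lambda=\theta_2/\theta_1$ is uniform on $(0,1)$ and independent of $\theta_1$. Hence
\[
z(r)=\frac23\int_0^1(1-\lambda)\frac{1-\lambda^r}{1+\lambda^r}\,d\lambda,\qquad
z'(r)=\frac43\int_0^1\frac{(1-\lambda)\lambda^r\log(1/\lambda)}{(1+\lambda^r)^2}\,d\lambda .
\]
Dropping the denominator in the second integral gives
\begin{equation}\label{e:zb}
z'(r)\le\frac43\cdot\frac{2r+3}{(r+1)^2(r+2)^2}.
\end{equation}
Direct integration gives
\begin{gather*}
z(\tfrac12)=\tfrac19,\qquad z(1)=\tfrac23\bigl(4\log2-\tfrac52\bigr),\qquad z(2)=\tfrac23\bigl(\tfrac\pi2-\log2-\tfrac12\bigr)>\tfrac14,\\
z'(0)=\tfrac14,\qquad z'(1)=\tfrac43\bigl(\tfrac{\pi^2}4-1-2\log2\bigr).
\end{gather*}
With \eqref{e:der}, these yield $D'(0)=1/12$ and
\[
S(1)=0.07794\ldots,\quad D(1)=0.05494\ldots,\quad S'(1)=0.03651\ldots,\quad D'(1)=0.03012\ldots.
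\]
Since $\gamma<\gamma^\dagger$, the function $S-D$ is increasing and concave. Its limit is $b_2(\infty)=4/147$, and $D(\infty)=2/21$.

(i) We apply Lemma~\ref{l:test} with $R=1$ and $w(\bar r)=9/10$. For ratios up to $3$ we have $w(1)\le1/2$ and $w(2)\le4/5$, so $\bar r>2$. The increasing function $D'/S'$ is at least $3/5$ on $[0,1]$ and exceeds $0.82$ on $[1,2]$. Beyond $2$ it exceeds $\Delta'(1/4)/\Sigma'(1/4)>0.9$. So $wS'\le D'$ on $[0,\bar r]$.

Let $y\ge\bar r$. Then
\[
b_2(1)-b_2(y)\ge S(1)-\tfrac12D(1)-\tfrac4{147}-\tfrac1{10}\cdot\tfrac2{21}>0.0136 .
\]
With $h=y-1$, the inequality of arithmetic and geometric means gives
\[
\frac{y(y+2)(y+1)^2}{(y-1)^2}=\Bigl(h+4+\frac3h\Bigr)\Bigl(h+4+\frac4h\Bigr)\ge8(4+2\sqrt3)>59 .
\]
Using \eqref{e:zb}, $2y+3\le2(y+2)$ and $\Sigma'(1/4)<0.296$, we obtain
\[
\frac{S'(y)}y(y-1)^2\le0.296\cdot\frac43\cdot\frac2{59}<0.0134 .
\]
This proves \eqref{e:test}.

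(ii) For ratios up to $36$ we have $w(1/2)\le5/7$. Hence
\[
b_2(1/2)\ge\Sigma(\tfrac19)-\tfrac57\Delta(\tfrac19)=\tfrac5{96}-\tfrac57\cdot\tfrac5{144}=\tfrac{55}{2016}>\tfrac4{147}.
\]

(iii) We check the conditions of Proposition~\ref{p:pure}, whose proof below is independent of this one, at $r^*=1$. By \eqref{e:sech}, $b_1'(1)\le S'(1)+D'(1)+D(1)/2<0.095$. Also $4S'(1)b_1(1)\ge4S'(1)S(1)>0.011$. So \eqref{e:part} holds.

For \eqref{e:IC}, write $b_2=(S-D)+\ell D$ with $\ell(y)=1-w(y)=2/(1+e^{xy})$. For $y>0$ we have $0\le\ell''(y)\le2x^2e^{-xy}\le8e^{-2}/y^2$. With $h=y-1$, it follows that
\[
0\le L(y):=\ell(y)-\ell(1)-\ell'(1)h\le1.083\,(y-1-\log y).
\]
Let $B(y)$ be the left side of \eqref{e:IC} at $r=1$. As $S-D$ is concave,
\[
B(y)\le\ell(y)D(y)-\ell(1)D(1)-(\ell D)'(1)\,h .
\]
For $y\ge1$, we have $\ell(y)D(y)\le\ell(y)D(1)+\ell(1)D'(1)h$. Since $y-1-\log y\le h^2/2$, this gives $B(y)\le L(y)D(1)\le0.03\,h^2$.

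For $0<y<1$, the term $\ell(1)+\ell'(1)h$ is positive. Multiplying it by the tangent bound $D(y)\le D(1)+D'(1)h$ and using $\ell'(1)D'(1)<0$ gives $B(y)\le L(y)D(y)$. With $\xi=1-y$, this yields
\[
B(y)\le1.083\,h^2\,g(\xi)D(1-\xi),\qquad g(\xi)=\sum_{k\ge0}\frac{\xi^k}{k+2}.
\]
The function $g$ is convex, with $g(0)=1/2$ and $g(1/2)=4\log2-2<0.773$. For $\xi\le1/2$, therefore,
\[
g(\xi)D(1-\xi)\le(0.5+0.546\,\xi)(0.055-0.03\,\xi)<0.031 .
\]
For $\xi\ge1/2$ we use $D(1-\xi)\le(1-\xi)/12$. The function $(1-\xi)g(\xi)$ is decreasing, because its nonconstant Taylor coefficients are negative. So $g(\xi)D(1-\xi)\le0.773/24<0.0323$. In all cases $B(y)\le0.035\,h^2\le S'(1)h^2$, and $y=0$ follows by continuity. This proves \eqref{e:IC}.

Finally, $\rho_2^*<0$ if and only if
\[
J(x):=wD'(1)+\tfrac x2(1-w^2)D(1)>S'(1),\qquad w=\tanh(x/2).
\]
The derivative $J'(x)$ has the sign of $D'(1)+D(1)(1-xw)$, so $J$ is single-peaked. It exceeds $0.037$ at $x=\log3$ and at $x=\log50$. Its limits at $0$ and $\infty$ are $0$ and $D'(1)$, both below $S'(1)$.
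\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:const}]
Here $z=\gamma w$ and $b_2=\Psi\circ z$. By \eqref{e:der}, the displayed equation is $\Psi'(z)=0$. By Lemma~\ref{l:prizes}, $b_2'$ is positive before $\tilde r=z^{-1}(z^\circ)$ and negative after it, and $b_2$ is concave on $[0,\tilde r]$. Proposition~\ref{p:main}(ii) and (iv) give exactness and the sign claim for $s\le\tilde s$.

Let $k=t/\tilde t>1$, and suppose that $\E\rho_2\ge0$. Let $d\ge0$ be the largest point of firm~2's support and $a\ge0$ the smallest point of firm~1's. From $d=\E\beta_2(\rho_1+d)\ge0$ we get $a+d\le\tilde r$. Then \eqref{e:star} and \eqref{e:k} give
\[
a=\E\beta_1(a+\rho_2)\ge k\,(a+\E\rho_2)\ge ka,
\]
so $a=0$. Lemma~\ref{l:br}(i) now gives $\E\beta_1(\rho_2)=0$ and $\Pr(\rho_2=0)=0$. Thus $\rho_2<0$ almost surely, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:pure}]
Only the candidate can be a pure equilibrium. Since $\rho_1^*>0$, firm~2's release is optimal if and only if \eqref{e:IC} holds at $r=r^*$.

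For firm~1, let $y\ge0$ and $h=y-r$. Bound each of the nonnegative concave functions $S$, $w$ and $D$ by its tangent at $r$. This gives
\[
b_1(y)-b_1(r)-b_1'(r)h\le w'(r)D'(r)h^2\le\frac{S'(r)}r\,h^2,
\]
because $rw'\le w\le1$, and $D'\le S'$ when $\gamma\le\gamma^\dagger$. By \eqref{e:gain}, no deviation to a nonnegative sum is profitable. A negative sum pays at most zero, and releasing nothing pays at least zero. So $\rho_1^*$ is optimal if and only if $t\,b_1(r)\ge(\rho_1^*)^2/2$, which is \eqref{e:part}.
\end{proof}

\end{document}
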